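# Worst-case termination of Sclove's clustering algorithm

Claude

*Autonomous unpublished manuscript*

Sclove's clustering algorithm is an instance of grouped coordinate descent, and it stops because a data set has finitely many partitions. For normal classes with unrestricted covariance matrices, counting partitions is shown to give essentially the right bound. With $c\ge2$ classes and $n\ge(72cs^2)^2$ points in dimension $s\ge5$, the worst-case number of iterations is $n^{\Theta(cs^2)}$. For two classes and fixed $s\ge5$, the exponent of $n$ is $s^2/2+O(s)$. On the line, $n$ values with exponentially large multiplicities can force $2^{\Omega(n)}$ iterations when $c$ is proportional to $n$.

KEY WORDS: Clustering, Classification EM, Coordinate descent, Finite termination, Lower bounds.

## 1. Introduction

We pursue two aims. One is to find how many iterations Sclove's algorithm can take when the classes are normal and the dimension is at least five. The other is to show that exponentially long runs already occur for histograms on the line. We first recall where the question comes from.

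Grouped coordinate descent (GCD) minimizes a function $F(Y,Z)$ by the iteration

$$Y^{r+1}=\operatorname*{argmin}_Y F(Y,Z^r),\qquad Z^{r+1}=\operatorname*{argmin}_Z F(Y^{r+1},Z).\tag{1.1}$$

Bezdek, Hathaway, Howard and Wilson (1986) treated Hard and Fuzzy $c$-Means, EM, and the segmentation algorithm of Sclove (1983) as instances of (1.1). The last of these is a form of what is now called classification EM, Celeux and Govaert (1992). For Fuzzy $c$-Means and EM, the global results discussed by Bezdek et al. concern limit points. For Hard $c$-Means and Sclove's algorithm they obtain termination, because, singularities apart, only finitely many iterates are possible. We ask how much can be gained over this counting argument.

The question has been studied mainly for Hard $c$-Means. With $n$ points in $R^s$, counting gives $n^{O(cs)}$ iterations, Inaba, Katoh and Imai (1994). Har-Peled and Sadri (2005) gave a lower bound $\Omega(n)$ for two classes on the line. Arthur and Vassilvitskii (2006) obtained $2^{\Omega(\sqrt n)}$, and Vattani (2011) obtained $2^{\Omega(n)}$ in the plane. Both constructions use a number of classes that grows with $n$. The closest earlier work known to us is Manthey and Röglin (2013), where Vattani's bound is transferred to smooth Bregman divergences by local quadratic approximation.

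We prove that for normal classes with unrestricted covariances, the largest number $T(n,c,s)$ of iterations of Sclove's algorithm, in runs free of ties and singularities, satisfies

$$n^{cs^2/120}\le T(n,c,s)\le n^{2cs^2}\qquad\text{for } c\ge2,\ s\ge5,\ n\ge(72cs^2)^2.\tag{1.2}$$

For two classes and fixed $s\ge5$, the exponent of $n$ lies between $s^2/2-3s+2$ and $s^2/2+3s/2$, so counting even gives the correct leading constant. For large $s$, these runs are longer than any run of Hard $c$-Means with the same $n,c,s$.

Sclove's algorithm can be regarded as Bregman clustering of the lifted points $(x,xx^T)$, in the sense of Banerjee et al. (2005), but this alone does not give (1.2). The lifted points have only $s$ free coordinates, and they lie on the boundary of the parameter space, where the local approximation is unavailable. Our construction instead lets classes exchange almost identical points. Each exchange makes a small change of rank two in a block of a covariance matrix. The off-diagonal entries of that block, taken along an Euler circuit, then serve as the digits of a counter.

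The next section describes the algorithm and the counter. The third section proves (1.2), and the fourth treats weighted data on the line. Some remarks conclude the paper.

## 2. Sclove's algorithm and a counter

Let $x_1,\dots,x_n\in R^s$ have positive multiplicities $w_1,\dots,w_n$, all equal to one unless we say otherwise. A hard partition is a $c\times n$ matrix $U=[u_{ik}]$ of zeros and ones with unit column sums. Given a mean $\mu_i$ and a positive definite covariance matrix $\Sigma_i$, the *score* of class $i$ at $x$ is

$$d_i(x)=\log\det\Sigma_i+(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i).\tag{2.1}$$

For normal densities, criterion (2.9) of Bezdek et al. (1986) is equivalent to

$$F=\sum_{i=1}^c\sum_{k=1}^n w_ku_{ik}\,d_i(x_k).\tag{2.2}$$

One GCD iteration fits to each class its sample mean and covariance, the divisor being the total multiplicity of the class. It then gives each point to the class of least score.

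A *run of length* $T$ is a sequence $U^0,\dots,U^T$ generated in this way, in which consecutive partitions differ, all fitted covariances are positive definite, and every assignment is unique. Let $T(n,c,s)$ be the greatest length of a run on at most $n$ distinct points of multiplicity one. Define $T_w(n,c,s)$ likewise, allowing arbitrary positive integer multiplicities. Rescaling all coordinates, or all multiplicities, does not change a run.

Both lower bounds simulate the following counter. The idea of making each stage restart a smaller stage is taken from Arthur and Vassilvitskii (2006) and Vattani (2011). Long transients in symmetric threshold networks go back to Goles and Olivos (1981).

Fix $m\ge2$ and $K\ge1$, and put $M=3m-2$. Let $\chi(t)\in\{-1,0,1\}$ be the residue of $t$ modulo 3, so that $\chi(M)=1$. A *state* is a vector of digits $\tau\in\{-1,0,\dots,M\}^K$. With the conventions $\tau_0=M$ and $\tau_{K+1}=0$, the next state $\tau'$ is

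$$\tau_j'=\begin{cases}-1,&\chi(\tau_{j+1})=-1,\\ M,&\chi(\tau_{j+1})=1,\\ \tau_j,&\chi(\tau_{j+1})=0\text{ and digit }j\text{ is blocked},\\ \tau_j+1,&\text{otherwise.}\end{cases}\tag{2.3}$$

Here digit $j$ is *blocked* if $\tau_j=M$, or if $\chi(\tau_j)=0$ and $\tau_{j-1}<M$. The *orbit* is the sequence of states starting from $(M,\dots,M,-1)$.

To digit $j$ we attach *switches* $(j,t)$, $0\le t\le M$. A switch is called *waiting* if $j\ge2$ and $\chi(t)=1$.

## 3. Termination results for Sclove's algorithm

We begin by making the counting argument explicit. The method is that of Inaba et al. (1994), together with the following classical bound, for which see Cover (1965).

THEOREM 3.1. (*Schläfli*) *Any $H$ hyperplanes through the origin divide $R^D$ into at most $2\sum_{i=0}^{D-1}\binom{H-1}{i}$ open regions.*

THEOREM 3.2. *For $c\ge2$, $s\ge1$ and $D=(c-1)(s+1)(s+2)/2$,*

$$T(n,c,s)\le T_w(n,c,s)\le(nc^2)^{D-1}.$$

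Proof. Since assignments are unique, each change of partition strictly decreases (2.2), and no partition recurs. The quadratic polynomials $d_i-d_c$, $i<c$, have $D$ coefficients in all. The $H=n\binom c2$ numbers $d_i(x_k)-d_l(x_k)$, $i<l$, are nonzero linear forms in these coefficients. A small change of coefficients makes all these numbers nonzero without changing the assignment, and their signs then determine the assignment. Thus $U^1,\dots,U^T$ correspond to distinct regions, and $T\le2H^{D-1}\le(nc^2)^{D-1}$. ∎

The matching lower bound is Theorem 3.5 below. It rests on two lemmas about the counter.

LEMMA 3.3. *Let $T_0=0$ and $T_K=m(T_{K-1}+3)-1$. On the orbit, digit $K$ first equals $M$ after $T_K\ge m^K$ steps, and all digits then equal $M$. Every state of the orbit satisfies*

$$\chi(\tau_j)\ne0\ \Longrightarrow\ \tau_{j-1}=M.\tag{3.1}$$

Proof. For $K=1$ the digit increases at every step, and $T_1=M+1$. Let $K>1$, and consider a state $(M,\dots,M,3i-1)$ with $0\le i<m$. One step gives $(M,\dots,M,-1,3i)$. Digit $K$ is now blocked, and the other digits follow the orbit of the counter with $K-1$ digits. By induction, $T_{K-1}$ further steps give $(M,\dots,M,3i)$.

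The next step raises the last digit to $3i+1$. If $i=m-1$, this is the fixed state $(M,\dots,M)$. Otherwise one more step gives $(M,\dots,M,3i+2)$. This proves the recursion, and the same description gives (3.1) by induction. ∎

In particular, the state changes at each of the first $T_K$ steps.

We next express (2.3) through inner products. Put $b=6M$ and $B_j=b^{2j}$. Put $\Lambda_1=0$, and $\Lambda_j=b^{2j-1}$ for $j\ge2$. With $e_1,\dots,e_K$ the unit vectors of $R^K$ and $e_0=0$, define

$$A_j(t)=B_jt\,e_j+\Lambda_j\chi(t)\,e_{j-1},\qquad a_{jt}=A_j(t)-A_j(t-1)=B_je_j+\alpha_{jt}e_{j-1}.$$

Thus $|\alpha_{jt}|\le2\Lambda_j$, and $\alpha_{jt}=\Lambda_j$ for a waiting switch.

Divide $1,\dots,K$ into consecutive nonempty blocks $J_1,\dots,J_{c-1}$, and let $J_h$ be empty for other $h$. Block $J_h$ will be placed between classes $h$ and $h+1$. For a state $\tau$ put

$$W_h=\sum_{j\in J_h}A_j(\tau_j),\qquad V_i=W_{i-1}+W_i,\qquad G_h=\sum_{j\in J_h}g_j(\tau_j),$$

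where $g_j(t)=|A_j(t)|^2+2M\Lambda_jB_{j-1}\chi(t)$. Note that $A_j(0)=0$ and $g_j(0)=0$. Finally, for $j\in J_h$, put

$$\varphi_{jt}=a_{jt}\cdot(V_h+V_{h+1}),\tag{3.2a}$$

$$r_h=G_{h-1}-|V_h|^2-G_{h+1}+|V_{h+1}|^2.\tag{3.2b}$$

LEMMA 3.4. *There are thresholds $\theta_{jt}$, with $|\theta_{jt}|\le3Mb^{4j}$, such that in every state of the orbit, for $j\in J_h$:*

(a) *$|\varphi_{jt}-\theta_{jt}|\ge b^{4j-3}/2$, and $\varphi_{jt}>\theta_{jt}$ if and only if $t\le\tau_j'$;*

(b) *$|r_h|\le4Mb^{4j-3}$.*

Proof. Let $\lambda_j=2$ if $j-1$ and $j$ lie in the same block, and $\lambda_j=1$ otherwise. Then

$$\varphi_{jt}=\lambda_{j+1}b^{4j+1}\chi(\tau_{j+1})+2b^{4j}\tau_j+2\alpha_{jt}\Lambda_j\chi(\tau_j)+\lambda_j\alpha_{jt}B_{j-1}\tau_{j-1}.\tag{3.3}$$

Take

$$\theta_{jt}=\begin{cases}2b^{4j}(t-1)+\lambda_jb^{4j-3}(M-\tfrac12),&(j,t)\text{ waiting},\\ 2b^{4j}(t-\tfrac32),&\text{otherwise.}\end{cases}$$

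The last two terms of (3.3) and the second term of a waiting threshold have absolute values totalling at most

$$4b^{4j-2}+6Mb^{4j-3}=5b^{4j-2}\le b^{4j}/2.$$

Suppose $\chi(\tau_{j+1})\ne0$. The first term of (3.3) has absolute value at least $6Mb^{4j}$, and the rest of $\varphi_{jt}-\theta_{jt}$ has absolute value at most $(2M+4)b^{4j}$. Hence the sign is $\chi(\tau_{j+1})$ for every $t$, and (a) holds.

Suppose $\chi(\tau_{j+1})=0$. For a switch that is not waiting, the term $2b^{4j}(\tau_j-t+\frac32)$ decides the sign, which is positive exactly when $t\le\tau_j+1$. For a waiting switch with $t\ne\tau_j+1$, the term $2b^{4j}(\tau_j-t+1)$ decides it. In both cases the margin is at least $b^{4j}/2$. For a waiting switch with $t=\tau_j+1$ we have $\chi(\tau_j)=0$, and so

$$\varphi_{jt}-\theta_{jt}=\lambda_jb^{4j-3}(\tau_{j-1}-M+\tfrac12).$$

This is positive exactly when $\tau_{j-1}=M$. Comparison with (2.3) proves (a).

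By (3.1), $A_{j-1}(\tau_{j-1})\cdot A_j(\tau_j)=M\Lambda_jB_{j-1}\chi(\tau_j)$ for $j\ge2$. The vectors of nonadjacent digits are orthogonal. Therefore $G_h=|W_h|^2+2W_{h-1}\cdot W_h$, and substitution in (3.2b) gives

$$r_h=2W_{h-2}\cdot W_{h-1}-2W_{h-1}\cdot W_h.$$

Each of these inner products involves at most one pair of adjacent digits, with indices at most $j$. Each is therefore at most $Mb^{4j-3}$ in absolute value. ∎

THEOREM 3.5. *Let $c\ge2$, $s\ge5$ and $m\ge2$, and put*

$$L=(s-2)\left\lfloor\frac{s-3}2\right\rfloor,\qquad K=\left\lfloor\frac c2\right\rfloor(L-2)+\left\lfloor\frac{c-1}2\right\rfloor.$$

*There is a set of at most $36cs^2m$ distinct points in $R^s$, with integer coordinates of $O(cs^2\log m)$ bits, on which Sclove's algorithm with $c$ normal classes has a run of length at least $m^K$. Throughout this run all classes have the same size, and all eigenvalues of all fitted covariances lie within a factor 2 of one another.*

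Proof. We construct data and a partition $U(\tau)$ for each state, so that on the orbit one iteration takes $U(\tau)$ to $U(\tau')$. Points may coincide until the last step. The construction depends on a small $\delta>0$, and $O(\cdot)$ refers to $\delta\to0$.

*Step 1: storing digits in a matrix.* Put $\nu=s-2$. Take the complete graph on $\nu$ vertices, and delete a perfect matching if $\nu$ is even. The resulting graph is connected, has even degrees, and has $L\ge\nu\ge3$ edges. Traverse an Euler circuit periodically, and let $u_j\in R^\nu$ be the coordinate vector of the $j$-th vertex. For $a\in R^K$ define

$$\hat a=\sum_{j=1}^K(a\cdot e_j)\,(u_{j-1}u_j^T+u_ju_{j-1}^T).$$

This matrix has zero diagonal. Any $L$ consecutive edges are distinct, so

$$\operatorname{tr}(\hat a\,\hat a')=2\,a\cdot a'\tag{3.4}$$

whenever $a$ and $a'$ are supported on a common set of at most $L$ consecutive indices.

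Give $J_h$ length $L-2$ for odd $h$ and length 1 for even $h$, where $1\le h<c$. These lengths add up to $K$. Two adjacent blocks and the index preceding them make up at most $L$ indices. Hence (3.4) applies to any two vectors among $V_i$ and the $a_{jt}$ with $j\in J_{i-1}\cup J_i$.

Since consecutive edges share a vertex,

$$\hat a_{jt}=u_{j-1}v_{jt}^T+v_{jt}u_{j-1}^T,\qquad\text{where } v_{jt}=B_ju_j+\alpha_{jt}u_{j-2}.\tag{3.5}$$

*Step 2: the data.* Write points as $(z,y)\in R^2\times R^\nu$. Let $\omega_h=(1,0)$ for odd $h$ and $\omega_h=(0,1)$ for even $h$. Define centers along a staircase by $o_1=0$ and $o_{h+1}=o_h+4\omega_h$, with midpoints $\pi_h=o_h+2\omega_h$.

Put $N_0=6Lm$. Let $N_1$ be the least multiple of $8\nu$ that is at least $10N_0$, and put

$$N=N_0+N_1,\qquad \eta=4\delta^3/N.$$

Since $8\nu\le N_0$, we have $66M\le N\le72Lm$. Each class will contain $N$ points, and $cN\le36cs^2m$.

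For each switch $(j,t)$ with $j\in J_h$, define

$$\zeta_{jt}=\theta_{jt}\,\omega_h+\big(g_j(t)-g_j(t-1)-\theta_{jt}\big)\,\omega_{h+1},\tag{3.6a}$$

$$z^\pm=\pi_h\pm(-1)^h\frac{N\eta^2}{16}\,\zeta_{jt},\qquad y^\pm=\delta u_{j-1}\pm\delta^2v_{jt}.\tag{3.6b}$$

The switch contributes a *plus pair* $(z^+,y^+),(z^+,-y^+)$ and a *minus pair* $(z^-,y^-),(z^-,-y^-)$. It is *on* if the plus pair belongs to the even-numbered one of classes $h,h+1$ and the minus pair to the odd-numbered one. It is *off* if the pairs are interchanged. In $U(\tau)$, switch $(j,t)$ is on for $t\le\tau_j$ and off otherwise.

Each class thus has a fixed number of switch points, at most $2(L-1)(M+1)<N_0$. Add points at $(o_i,0)$ to class $i$ until it has $N_0$ points.

The remaining $N_1$ points of class $i$ are *anchors*. They are chosen so that in the reference partition $U(0,\dots,0)$ the class has mean $(o_i,0)$ and covariance $I$. With sums taken over the $N_0$ points already assigned to class $i$ in that partition, put

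$$\bar z=-\frac{\sum(z-o_i)}{N_1},\qquad C=\frac{NI-\sum(z-o_i)(z-o_i)^T}{N_1}-\bar z\bar z^T,\qquad C'=\frac{NI-\sum yy^T}{N_1}.$$

For small $\delta$ we have $|z-o_i|\le2.1$ in these sums. Hence $|\bar z|\le0.21$, the eigenvalues of $C$ lie in $[0.5,1.1]$, and $C'$ is positive definite.

Combine each of the four vectors $o_i+\bar z+C^{1/2}(\pm1,\pm1)^T$ with each of the $2\nu$ columns of $\pm(\nu C')^{1/2}$. Take $N_1/(8\nu)$ copies of each resulting point. These anchors give the required moments, and they satisfy $|z-o_i|<1.7$. The anchors and the added points stay in class $i$ in every $U(\tau)$.

*Step 3: the fitted parameters.* Put

$$Z_h=\sum_{j\in J_h}\Big(\sum_{t=0}^{\tau_j}\zeta_{jt}-\zeta_{j0}\Big).$$

This vanishes in the reference state, and by (3.6a),

$$(1,1)\cdot Z_h=G_h.\tag{3.7}$$

Let $j\in J_h$ and $i\in\{h,h+1\}$, so that $\pi_h-o_i=2(-1)^{i+h}\omega_h$. By (3.5) and (3.6b), turning on switch $(j,t)$ changes the averages over class $i$ of $z$, of $(z-o_i)(z-o_i)^T$ and of $yy^T$ by, respectively,

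$$(-1)^{i+h}\frac{\eta^2}4\zeta_{jt},\qquad \frac{\eta^2}2(\omega_h\zeta_{jt}^T+\zeta_{jt}\omega_h^T),\qquad(-1)^i\eta\,\hat a_{jt}.$$

The averages of $y$ and $zy^T$ remain zero. Consequently, in $U(\tau)$,

$$\mu_i=\Big(o_i+\frac{\eta^2}4(Z_i-Z_{i-1}),\ 0\Big),\tag{3.8a}$$

and $\Sigma_i$ is block diagonal with blocks

$$I+\frac{\eta^2}2\sum_{l=i-1}^{i}(\omega_lZ_l^T+Z_l\omega_l^T)+O(\eta^4)\qquad\text{and}\qquad I+(-1)^i\eta\hat V_i.\tag{3.8b}$$

*Step 4: the new assignment.* By (3.8), $d_i(z,y)=|z-o_i|^2+|y|^2+O(\delta)$ at every data point. Distinct centers are at least 4 apart, so the anchors and added points keep their classes. The midpoint $\pi_h$ is at distance 2 from $o_h$ and $o_{h+1}$, and at least $\sqrt{20}$ from all other centers. Thus only classes $h$ and $h+1$ compete for the points of a switch $(j,t)$ with $j\in J_h$.

Each score is the sum of a $y$-part and a $z$-part. Let $i\in\{h,h+1\}$. Since $\hat V_i$ has zero diagonal, (3.4) and (3.5) give

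$$\log\det\big(I+(-1)^i\eta\hat V_i\big)=-\eta^2|V_i|^2+O(\eta^3),$$

$$(y^\pm)^T\hat V_i\,y^\pm=\pm2\delta^3\,a_{jt}\cdot V_i+O(\delta^4).$$

As $2\eta\delta^3=N\eta^2/2$, the $y$-part of $d_i$ at either point of the pair with sign $\pm$ is

$$|y^\pm|^2-\eta^2|V_i|^2\mp(-1)^i\frac{N\eta^2}2\,a_{jt}\cdot V_i+O(\delta^7).\tag{3.9}$$

With $\xi=\pi_h-o_i$, the $z$-part is

$$|z^\pm-o_i|^2+\eta^2\Big[\sum_{l=i-1}^i\big(\omega_l\cdot Z_l-(\xi\cdot\omega_l)(\xi\cdot Z_l)\big)-\tfrac12\,\xi\cdot(Z_i-Z_{i-1})\Big]+O(\eta^4).$$

For $i=h$ we have $\xi=2\omega_h$, and by (3.7) the bracket equals $G_{h-1}-4\omega_h\cdot Z_h$. For $i=h+1$ we have $\xi=-2\omega_h$, and the bracket equals $G_{h+1}-4\omega_h\cdot Z_h$. Also,

$$|z^\pm-o_h|^2-|z^\pm-o_{h+1}|^2=8\,\omega_h\cdot(z^\pm-\pi_h)=\pm(-1)^h\frac{N\eta^2}2\,\theta_{jt}.$$

Combining these formulas with (3.9) and (3.2), we obtain

$$\frac{d_h-d_{h+1}}{\eta^2}=\mp(-1)^h\frac N2(\varphi_{jt}-\theta_{jt})+r_h+O(\delta).\tag{3.10}$$

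This explains the terms $g_j$ in (3.6a). They cancel the effect of the higher digits on the log determinants, leaving only $r_h$.

On the orbit, Lemma 3.4 shows that the first term on the right of (3.10) has absolute value at least $16Mb^{4j-3}$, while $|r_h|\le4Mb^{4j-3}$. For small $\delta$ the first term therefore decides the assignment. If $\varphi_{jt}>\theta_{jt}$, the plus pair goes to the even class and the minus pair to the odd class. Otherwise the reverse happens. By Lemma 3.4(a) the new partition is $U(\tau')$, and Lemma 3.3 gives a run of length $T_K\ge m^K$.

*Step 5: distinct integer points.* Put $\Gamma=cNb^{4K}$. All vectors used above have norms bounded by a fixed power of $\Gamma$. The same is true of the constants in the error terms, which involve only these vectors and the Taylor remainders of the inverse and log determinant near $I$. So we may take $\delta=\Gamma^{-k}$ for an absolute constant $k$. Each winning score is then smaller than its competitors by at least $\eta^2$, and all covariances have eigenvalues in $[0.9,1.1]$.

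Near these data, the scores for each fixed partition are Lipschitz functions of the data, with constant at most a fixed power of $\Gamma$. We can therefore move the points to distinct nearby nodes of a grid of mesh $\Gamma^{-k'}$, for another absolute constant $k'$, without changing the run. Rescaling gives integer coordinates of $O(\log\Gamma)=O(cs^2\log m)$ bits. ∎

COROLLARY 3.6. *Let $s\ge5$.*

(a) *The bounds (1.2) hold for $c\ge2$ and $n\ge(72cs^2)^2$.*

(b) *As $n\to\infty$, all limit points of $\log T(n,2,s)/\log n$ lie between $s^2/2-3s+2$ and $s^2/2+3s/2$.*

(c) *$T(144s^2,2,s)\ge2^{s^2/30}$.*

Proof. We have $L=3$ for $s=5$, and $L\ge(s-2)(s-4)/2$ in general. Hence $L-1\ge s^2/15$, and

$$K\ge(c-1)(L-1)/2\ge cs^2/60.$$

For (a), take $m=\lfloor n/(36cs^2)\rfloor\ge\sqrt n$ in Theorem 3.5. In Theorem 3.2, use $D\le cs^2$ and $c^2\le n$. For (b), take the same $m$, and note that $K=L-2$ and $D-1=s(s+3)/2$. For (c), take $c=m=2$. ∎

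For comparison, the proof of Theorem 3.2 with affine functions in place of quadratics limits Hard $c$-Means to $2^{O(s\log s)}$ iterations in the setting of (c).

## 4. Termination results for histograms on the line

A grey-level image can be clustered through its histogram, that is, through points on the line with multiplicities. Multiplicities allow a single point to have an arbitrarily small effect, so exchanges are no longer needed.

THEOREM 4.1. *Let $c\ge3$, $m\ge2$ and $K=\lfloor(c-1)/2\rfloor$. There are at most $3cm$ distinct integers with positive integer multiplicities, all of $O(c\log m)$ bits, on which Sclove's algorithm with $c$ normal classes has a run of length at least $m^K$. Consequently, for $n\ge6c$,*

$$\lfloor n/(3c)\rfloor^{\lfloor(c-1)/2\rfloor}\le T_w(n,c,1)\le(nc^2)^{3c-4}.$$

Proof. We work with real masses, and convert them to integers at the end.

*Step 1: the classes.* Put $\sigma=e^{-2}$. For $1\le j\le c-K$, *wide class* $j$ has mean $3j$ and variance 1. For $1\le j\le K$, *narrow class* $j$ has mean $3j+2\sigma$ and variance $\sigma^2$. Each class has two anchors of mass $1/2$, at its mean plus and minus its standard deviation.

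At a wide anchor, its own class has score 1 and all others have score at least 4. At a narrow anchor, its own class has score $-3$ and all others have positive score. For $j\le K$, the least score at the *outer site* $3j+\frac32$ is attained by exactly the wide classes $j$ and $j+1$. At the *inner site* $3j$ it is attained by exactly wide class $j$ and narrow class $j$. At each site the two tied scores have different slopes.

Each switch will be one point of mass $O(\varepsilon)$, within $O(\varepsilon)$ of a site. An outer switch of digit $j$ is off in wide class $j+1$ and on in wide class $j$. An inner switch is off in wide class $j$ and on in narrow class $j$. Once the switches are placed, move the anchors by $O(\varepsilon)$ so that the stated means and variances are exact when all switches are off.

*Step 2: the assignment rule.* Use standardized coordinates for a class of mass $1+O(\varepsilon)$. Adding mass $\varepsilon$ at $x'$ changes its mean by $\varepsilon x'+O(\varepsilon^2)$ and its variance by $\varepsilon(x'^2-1)+O(\varepsilon^2)$. Its score at $x$ therefore changes by $-\varepsilon\kappa(x,x')+O(\varepsilon^2)$, where

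$$\kappa(x,x')=2xx'+(x^2-1)(x'^2-1).$$

The sites have coordinates $\pm\frac32$ and $0$ in a wide class, and $-2$ in a narrow class. The values needed are

$$\kappa(\tfrac32,\tfrac32)=\tfrac{97}{16},\quad\kappa(\tfrac32,-\tfrac32)=-\tfrac{47}{16},\quad\kappa(\pm\tfrac32,0)=-\tfrac{20}{16},\quad\kappa(0,0)=1,\quad\kappa(-2,-2)=17.$$

Let $\varepsilon p_j$ and $\varepsilon q_j$ be the total masses of the outer and inner switches of digit $j$ that are on. These are zero for $j=0$ and $j=K+1$. Put

$$\varphi_j=194p_j+20q_j+47p_{j-1}+47p_{j+1}-20q_{j+1},\tag{4.1a}$$

$$\psi_j=20p_j+288q_j-20p_{j-1}.\tag{4.1b}$$

At an outer switch of digit $j$, the score of the off class minus the score of the on class is $\varepsilon(\varphi_j-\theta)/16+O(\varepsilon^2)$. At an inner switch the same holds with $\psi_j$. The constant $\theta$ is determined by the displacement of the switch from its site. Since the two slopes differ, it can be prescribed freely for each switch.

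*Step 3: masses and thresholds.* Switch $(j,t)$ is inner if $\chi(t)=-1$, and outer otherwise. Its mass is $\varepsilon b^j$ times a weight, where $b$ is chosen below. The weight is $1400m$ for $t=0$, is $94$ for an inner switch, and is $20$ for the remaining switches.

A digit value $\tau_j\ge0$ is represented by turning on exactly the switches with $t\le\tau_j$. The value $-1$ is now represented by turning on exactly the inner switches. Let $p(t)$ and $q(t)$ be the total weights of the outer and inner switches that are on when the value is $t$. Put

$$P=194p+20q,\qquad Q=20p+288q,\qquad S=47p-20q,\qquad b=P(M).$$

Using $p(-1)=0$ and $q(-1)=94(m-1)$, we have the following facts.

(i) $P$ and $Q$ are nonnegative, and increase by at least 400 at each step from $-1$ to $M$.

(ii) $S(t)-S(0)=940\chi(t)$ for $t\ge0$, and $S(-1)-S(0)\le-940$.

(iii) $0\le p(t)\le p(M)-20$ for $t<M$, and $47p(M)<b/4$.

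Equations (4.1) become

$$\varphi_j=b^{j+1}S(\tau_{j+1})+b^jP(\tau_j)+47b^{j-1}p(\tau_{j-1}),\qquad\psi_j=b^jQ(\tau_j)-20b^{j-1}p(\tau_{j-1}).$$

Choose

$$\theta_{jt}=\begin{cases}b^j\big(Q(t-1)-1\big),&\text{inner},\\ b^{j+1}S(0)+b^jP(t-1)+47b^{j-1}\big(p(M)-1\big),&\text{waiting},\\ b^{j+1}S(0)+b^j\big(P(t-1)-1\big),&\text{other outer.}\end{cases}$$

In both displays the terms containing $S$ are omitted for $j=K$, and those containing $p(\tau_{j-1})$ are omitted for $j=1$.

*Step 4: the run.* Let $\tau$ be on the orbit. Suppose first that $\chi(\tau_{j+1})=0$, so that the terms containing $S$ cancel. By (i) and (iii), a switch that is not waiting is on after the iteration exactly when $t\le\tau_j+1$. A waiting switch is on exactly when $t\le\tau_j$, or when $t=\tau_j+1$ and $\tau_{j-1}=M$. This is the representation of $\tau_j'\ge0$.

Suppose instead that $\chi(\tau_{j+1})\ne0$. Then $\tau_j=M$ by (3.1), so all inner switches remain on. For an outer switch, the terms containing $S$ contribute at least $940b^{j+1}$ in absolute value to $\varphi_j-\theta_{jt}$, with sign $\chi(\tau_{j+1})$. The other terms contribute at most $2b^{j+1}$. Thus the outer switches are all on if this sign is positive, and all off if it is negative. These are the representations of $M$ and $-1$, as (2.3) requires.

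Every comparison above is a strict inequality between integers. So for small $\varepsilon$ the algorithm follows the orbit, and Lemma 3.3 gives the length of the run. There are $K(3m-1)+2c\le3cm$ points.

All error constants are bounded by a fixed power of $\Gamma=cb^K$, and $b=O(m)$. Take $\varepsilon=1/(2\Gamma^k)$ for a sufficiently large absolute integer $k$, and divide all masses by $\varepsilon$ to make them integers. Round and rescale the positions as in Step 5 of Theorem 3.5. This gives the stated bit lengths. The upper bound is Theorem 3.2. ∎

## 5. Closing remarks

The runs in Theorem 3.5 stay far from the singularities that must be excluded to obtain termination. Because all classes have equal size, the same runs occur if mixing proportions are estimated too. By decreasing $\delta$, the factor 2 in that theorem can be replaced by any factor greater than one. Bounding the ratios of variances by such a factor, in the manner of Hathaway (1985), therefore does not shorten the runs.

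Three limitations should be noted. Theorem 3.5 does not cover $s\le4$. For fixed $c>2$ and large $s$, the exponents $K$ and $D-1$ still differ by a factor of up to about two. Finally, the multiplicities in Theorem 4.1 are exponentially large in $c$, so that theorem does not decide whether unweighted data on the line admit a polynomial bound.

The data here are finely tuned, and they say nothing about typical running times. They do show that, for $s\ge5$ and large $n$, a termination bound substantially better than the count of partitions requires assumptions on the data or on the starting partition.
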